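# Reliable Communication under an Asynchronous State-Constrained Jammer: When Super-Activation Survives Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receive diversity can super-activate Arbitrarily Varying Channels (AVCs) if the jammer has to put all antennas into the same state in every time slot. We ask what remains when each antenna sees the jammer's sequence after an adversarial reordering that moves no symbol by more than $J$ slots. All alphabets are finite. If the branches are identical, or more generally linearly equivalent, positivity of the deterministic and of the common randomness-assisted capacity does not depend on $J$. For unequal branches, $J=1$ can reduce the capacity from one bit to zero. For every antenna array, the assisted capacity lies within $O(J^{-2})$ of a single-letter limit. If this limit is zero and all transition probabilities are positive, a single-letter linear feasibility problem decides whether the assisted capacity is $\Theta(J^{-2})$ or $o(J^{-2})$. The three-antenna super-activation of two-state binary symmetric AVCs found by Arendt, Nötzel and Boche survives every bounded jitter.

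**Keywords:** arbitrarily varying channel, receive diversity, asynchronous interference, symmetrizability, super-activation.

## I. Introduction

Antennas that are spread over a vehicle, or over several cooperating receivers, observe nearly independent noise. The same separation causes an interfering signal to reach them at different times. A receiver can align its branches to the legitimate transmitter, but it cannot simultaneously align them to an interferer at an unknown position.

Unknown interference is modeled by the AVC of Blackwell, Breiman and Thomasian [1]. Under the average error criterion, its deterministic capacity is either zero or equal to the Common Randomness (CR)-assisted capacity [2]. It is zero exactly for symmetrizable channels [3], [4].

Arendt, Nötzel and Boche [5] studied $K$ parallel AVCs that share their input and their state. For two-state binary symmetric AVCs (AVBSCs), they showed that three branches of zero capacity together have positive capacity, apart from exceptional parameters. This super-activation disappears if the jammer controls the branches separately. Later work treats a jammer that holds its state over consecutive slots [6], the numerical detection of symmetrizability [7], and cost constraints on sliding windows [8].

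The identical state constraint is motivated in [5] by interference that changes at approximately the same time at all antennas, but the theorems assume exact simultaneity. Continuity in the channel parameters does not close this gap, because a displacement by one slot can make the states differ in every slot. In a related signal processing setting, a single-antenna jammer that ignores the cyclic prefix is known to resemble a multi-antenna jammer [9]. We therefore ask:

*Does super-activation by receive diversity need exact simultaneity, and how much capacity remains if the jammer has $J$ slots of timing freedom?*

Our model includes the following scenarios:

1. unknown constant delays between the jammer and the individual antennas,
2. an interferer that sends the same symbols on all frequencies, through different unknown interleavers of bounded depth,
3. a jammer that reorders its symbols on each branch in a hostile, time-varying way.

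Bounded reordering nearly conserves the number of occurrences of each state in every interval. The antennas therefore share the random fluctuations of these numbers, and the fluctuations exceed $J$ after about $J^2$ slots. Our results describe when communication can be built on this fact.

The closest methods come from outside AVC theory. In the broken sample problem [10], [11], dependence between shuffled samples is detected through the fluctuations of their histograms. Outputs of randomly permuted and of i.i.d. inputs are compared in [12] and [13], and the use of Bayes' rule in (6) follows [12]. These works consider uniformly random permutations of a whole sample. Here the states and the permutations are adversarial, and the displacement is bounded. The cancellation by roots of unity in Lemma 2 is the classical device behind Graeffe's root-powering method.

**Outline of the paper.** Sections II and III introduce the model and the capacities. Section IV states the results, and Section V proves them. Section VI discusses what remains open.

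## II. System Model and Basic Channel Models

All alphabets are finite, logarithms are natural, and $[n]:=\{1,\dots,n\}$. For a signed measure $Q$ and a function $f$, we write $Q(f):=\sum_aQ(a)f(a)$. The letter $c$ denotes positive constants that depend only on the channels and may change from line to line.

An *array* consists of $K\ge2$ AVCs $w_i(y_i|x,s)$, called branches. They have a common input alphabet $\mathcal X$, a common state set $\mathcal S$, and output alphabets $\mathcal Y_i$. As in the composite independent AVC of [5], all branches receive the same input. If branch $i$ is in state $a_i$, the output $y=(y_1,\dots,y_K)$ has probability
$$w_{xy}(a):=\prod_{i=1}^Kw_i(y_i|x,a_i),\qquad a\in\mathcal S^K .$$
Given inputs and states, the slots are independent. For a distribution $Q$ on $\mathcal S^K$, let $W_Q(y|x):=Q(w_{xy})$. The *synchronous* AVC is $\bar w(y|x,s):=w_{xy}(s,\dots,s)$.

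**Definition 1 (Jammer with jitter $J$).** A sequence $a^n\in(\mathcal S^K)^n$ is *$J$-admissible* if there are a sequence $\sigma:\mathbb Z\to\mathcal S$ and bijections $\pi_1,\dots,\pi_K$ of $\mathbb Z$ with $|\pi_i(\tau)-\tau|\le J$ for all $\tau$, such that
$$a_{i,\tau}=\sigma(\pi_i(\tau))\qquad\text{for all } i\in[K],\ \tau\in[n].$$
The set of these sequences is $\mathcal A_{n,J}$.

The case $J=0$ is the identical state constraint of [5]. Subblocks of admissible sequences are admissible. The set $\pi_i([m])$ consists of $\{J+1,\dots,m-J\}$ and at most $2J$ further points. Hence, for $a^m\in\mathcal A_{m,J}$ and every function $f$ on $\mathcal S$,
$$\Big|\sum_{\tau=1}^mf(a_{i,\tau})-\sum_{\tau=1}^mf(a_{j,\tau})\Big|\le4J\|f\|_\infty .\tag{1}$$

**Definition 2 (Matched array).** Let $F_i\subset\mathbb R^{\mathcal X\times\mathcal S}$ be the span of the functions $w_i(y_i|\cdot,\cdot)$, $y_i\in\mathcal Y_i$. The array is *matched* if $F_1=\dots=F_K$.

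Identical branches are matched. So are branches that arise from one AVC by post-processing with different invertible stochastic matrices.

Let $\mathcal O_i\subset\mathbb R^{\mathcal S}$ be the span of the functions $w_i(y_i|x,\cdot)$, and let $\mathcal G_i\subset\mathcal O_i$ be the span of the differences $w_i(y_i|x,\cdot)-w_i(y_i|x',\cdot)$. In the same way, $\mathcal O$ is spanned by the $w_{xy}$, and $\mathcal G$ by the $w_{xy}-w_{x'y}$. Viewed as functions of $a_i$, the elements of $\mathcal O_i$ and $\mathcal G_i$ belong to $\mathcal O$ and $\mathcal G$, respectively.

**Definition 3 (Blinding).** Let $\mathcal Q$ be the set of distributions on $\mathcal S^K$ whose $K$ marginals are equal. We call $Q\in\mathcal Q$ *blinding* if $W_Q(\cdot|x)$ does not depend on $x$, that is, if $Q$ annihilates $\mathcal G$. A distribution $q$ on $\mathcal S$ *blinds all branches* if it annihilates every $\mathcal G_i$. The union of the supports of all such $q$ is denoted by $\mathcal S_0$.

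The marginal of a blinding $Q$ blinds all branches. Conversely, if $q$ blinds all branches, then $q^{\otimes K}$ is blinding.

**Definition 4 (Double blinding).** A *check* is a function $g(a)=\sum_ig_i(a_i)$ with $g_i\in\mathcal O_i$ and $\sum_ig_i(s)=0$ for all $s\in\mathcal S_0$. We call $Q\in\mathcal Q$ *doubly blinding* if
$$Q(\gamma)=0\quad\text{and}\quad Q(\gamma g)=0\qquad\text{for all }\gamma\in\mathcal G\text{ and all checks }g.\tag{2}$$

**Remark 1.** A check is an imbalance between the antennas that is visible in the input-output statistics. Its running sum is $O(J)$ as long as the jammer uses only states in $\mathcal S_0$. Checks form a finite-dimensional vector space, so (2) is a linear feasibility problem in $Q$.

## III. Code Concepts and Performance Measures

**Definition 5 (Codes and capacities).** A deterministic code of length $n$ consists of codewords in $\mathcal X^n$ and disjoint decoding sets. A CR-assisted code is a random deterministic code whose realization is known to transmitter and receiver only. The error probability is averaged over the messages and the CR, and then maximized over $\mathcal A_{n,J}$. The suprema of the rates achievable with vanishing error are $C_d(J)$ and $C_r(J)$.

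Both capacities are non-increasing in $J$. We compare them with
$$C_\infty:=\min_{Q\in\mathcal Q}\max_pI(p;W_Q)=\max_p\min_{Q\in\mathcal Q}I(p;W_Q).$$
This number is zero if and only if one distribution blinds all branches. In that case each branch alone has zero capacity, so any positive capacity of the array is a super-activation.

**Definition 6 (Symmetrizability).** An AVC $w$ is *symmetrizable* if some channel $u$ satisfies $\sum_sw(y|x,s)u(s|x')=\sum_sw(y|x',s)u(s|x)$ for all $x,x',y$.

We use two facts about finite AVCs without constraints. The CR-assisted capacity is $\max_p\min_qI(p;\sum_sq(s)w(\cdot|\cdot,s))$ [1]. The deterministic capacity is positive if and only if the AVC is not symmetrizable [3], [4].

The *block channel* $\mathfrak B_{m,J}$ is the AVC formed by $m$ uses of the array, with input alphabet $\mathcal X^m$ and state set $\mathcal A_{m,J}$. A *strategy* is a distribution on this state set.

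## IV. Main Results

### A. Symmetrizability and Capacity under Jitter

**Theorem 1 (Matched arrays tolerate every bounded jitter).** *Let the array be matched.*

1. *If $C_r(0)>0$, then $C_r(J)\ge cJ^{-K(K-1)}$ for all $J\ge1$.*
2. *If $C_d(0)>0$, then $C_d(J)=C_r(J)>0$ for all $J$.*

**Remark 2.** For identical antennas, the number needed for positive capacity is thus the same with and without jitter. Neither party has to know the permutations. The next theorem shows that the hypothesis cannot be dropped.

**Theorem 2 (Breakdown at unit jitter).** *There is an array of five AVBSCs with sixteen states such that $C_d(0)=\log2$ and $C_r(1)=0$.*

**Theorem 3 (Capacity for large jitter).** *For every array and all $J\ge1$,*
$$C_\infty\le C_r(J)\le C_\infty+cJ^{-2}.$$

### B. Super-Activation under Jitter

**Theorem 4 (Criterion for the inverse-square law).** *Let $C_\infty=0$.*

1. *If no doubly blinding distribution exists, then $cJ^{-2}\le C_r(J)\le c'J^{-2}$ for all $J\ge1$.*
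2. *If a doubly blinding distribution exists and all $w_i(y_i|x,s)$ are positive, then $J^2C_r(J)\to0$ as $J\to\infty$.*

**Corollary 1 (Two classes obeying the law).** *Let $C_\infty=0<C_r(0)$. Then $C_r(J)=\Theta(J^{-2})$ in each of the following cases:*

1. *$|\mathcal S|=2$, with arbitrary branches.*
2. *The branches are identical, and $w_1(\cdot|x,s)-w_1(\cdot|x,s')$ depends on $x$ whenever $s\ne s'$.*

**Remark 3.** The exponent depends neither on the number of antennas nor on the input and output alphabets. By Theorem 1, it also applies to $C_d(J)$ if the array is matched and $C_d(0)>0$.

For the channels of [5], we use the alphabet $\{\pm1\}$ and write $w_i(y|x,s)=(1+t_{i,s}xy)/2$.

**Corollary 2 (Two-state AVBSCs).** *Let $\mathcal S=[2]$ and $t_{i,1}t_{i,2}<0$ for all $i$, so that each branch has zero capacity. Put $\rho_i:=-t_{i,1}/t_{i,2}$. Then $C_d(J)=C_r(J)$ for all $J$, and:*

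1. *If the $\rho_i$ are not all equal, then $C_d(J)\ge C_\infty>0$ for all $J$.*
2. *If they have a common value $\rho\ne1$ and $K\ge3$, then $C_d(J)=\Theta(J^{-2})$.*
3. *In all other cases, $C_d(J)=0$ for all $J$.*

**Remark 4.** For $K=3$, cases 1 and 2 contain all channels of [5, Theorem 5]. That super-activation theorem therefore holds under every bounded jitter. Case 2 is exactly the case in which a third antenna is necessary and sufficient.

**Example 1 (Positive capacity with faster decay).** Take four identical branches with $\mathcal S=[4]$, input $x\in\{\pm1\}$, output $(y,y')\in\{\pm1\}^2$, and
$$w(y,y'|x,s)=\tfrac14\big(1+\tfrac12xy\,d_s+\tfrac12y'\theta_s\big),\qquad d=(1,-1,1,-1),\quad\theta=\tfrac14(-3,-1,1,3).$$

In the synchronous channel, $y_1y_2'\cdots y'_{k+1}$ has mean $2^{-k-1}xd_s\theta_s^k$ for $k=0,\dots,3$. Some cubic polynomial maps each $\theta_s$ to $d_s$. Hence some function of the output has mean $x$ in every state, which excludes symmetrizability.

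Define $Q$ as follows. Draw a fair sign $\delta$. Then draw $a_1,\dots,a_4$ independently from $(\frac14,0,\frac34,0)$ if $\delta=1$, and from $(0,\frac34,0,\frac14)$ if $\delta=-1$. The marginal of $Q$ blinds all branches, so $\mathcal S_0=\mathcal S$. We have $d_{a_i}=\delta$, and the first two conditional moments of $\theta_{a_i}$ do not depend on $\delta$.

The functions $1,d,\theta$ form a basis of $\mathcal O_i$. On the support of $Q$, every check $g$ is therefore a linear combination of the $\theta_{a_i}$. The conditional means of $w_{xy}$ and $gw_{xy}$ thus depend on $(x,\delta)$ only through $x\delta$, so $Q$ is doubly blinding. Theorems 1 and 4 give
$$cJ^{-12}\le C_d(J)=C_r(J)=o(J^{-2}).$$

## V. Proofs

### A. Proofs of the Results in Subsection IV-A

**Lemma 1.**

1. *$C_r(J)$ is at least $1/m$ times the CR-assisted capacity of $\mathfrak B_{m,J}$.*
2. *If $\mathfrak B_{m,J}$ is non-symmetrizable for some $m$, then $C_d(J)=C_r(J)>0$.*
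3. *Suppose that for infinitely many $n$ there are a strategy on $\mathcal A_{n,J}$, with output laws $P_{x^n}$, and a distribution $R_n$ such that $D(P_{x^n}\|R_n)\le n\alpha$ for all $x^n$. Then $C_r(J)\le\alpha$.*

*Proof.* Part 1 holds because subblocks of admissible sequences are admissible. Part 3 follows from Fano's inequality and the bound $I(X^n;Y^n)\le\max_{x^n}D(P_{x^n}\|R_n)$.

Part 2 is Ahlswede's elimination argument [2]. Draw $n^2$ independent realizations of a CR-assisted code with error at most $\varepsilon$. Apply Hoeffding's inequality and a union bound over at most $|\mathcal S|^{Kn}$ state sequences. For large $n$, some draw has mean error at most $2\varepsilon$ for all of them. Make the index of the realization part of the message, and send it first, using a deterministic code of length $O(\log n)$ for $\mathfrak B_{m,J}$. ∎

The next lemma recovers the statistics of the synchronous channel from unaligned observations.

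**Lemma 2.** *Let the array be matched, $J\ge1$ and $m\ge J^2$. For each $y$ there is a real function $T_y$ of the block output such that, for every constant input word $(x,\dots,x)$ and every $a^m\in\mathcal A_{m,J}$,*
$$\Big|\mathbb ET_y-\frac1m\sum_{\tau=1}^m\bar w(y|x,a_{1,\tau})\Big|\le\frac{cJ^K}m,\qquad\mathbb ET_y^2\le cm^{K-2}.$$

*Proof.* The function $\bar w(y|\cdot,\cdot)$ is a product of $K$ elements of $F_1$. By polarization, it is a linear combination of powers $f^K$ with $f\in F_1$. It suffices to treat one such power.

Since the array is matched, there are real functions $\phi_j$ with $\sum_{y_j}\phi_j(y_j)w_j(y_j|x,s)=f(x,s)$ for all $x,s$. Let $\omega$ be a primitive $K$-th root of unity. The $Km$ variables $\xi_{j,\tau}:=\omega^j\phi_j(Y_{j,\tau})$ are independent, with means $\mu_{j,\tau}=\omega^jf(x,a_{j,\tau})$.

Let $e_K$ be the $K$-th elementary symmetric polynomial and $p_r$ the $r$-th power sum in $Km$ variables. Since $e_K$ is affine in each variable, $\mathbb Ee_K(\xi)=e_K(\mu)$. By Newton's identities,
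$$e_K=\frac{(-1)^{K-1}}Kp_K+(\text{a fixed linear combination of products }p_{r_1}\cdots p_{r_l}),\tag{3}$$
where $r_1+\dots+r_l=K$ and all $r_k<K$. By (1),
$$p_r(\mu)=\Big(\sum_{j=1}^K\omega^{jr}\Big)\sum_\tau f(x,a_{1,\tau})^r+O(J).$$
The bracket vanishes for $1\le r<K$ and equals $K$ for $r=K$. Thus $T:=(-1)^{K-1}m^{-1}\operatorname{Re}e_K(\xi)$ has mean $m^{-1}\sum_\tau f(x,a_{1,\tau})^K+O(J^K/m)$.

The variable $p_1(\xi)$ is a sum of bounded independent terms and has mean $O(J)$. Its $L^{2K}$-norm is therefore $O(\sqrt m)$. For $r\ge2$, we have $|p_r(\xi)|\le cm\le cm^{r/2}$. Now (3) gives $\mathbb E|e_K(\xi)|^2\le cm^K$. ∎

**Proof of Theorem 1.** 1) Since $C_r(0)>0$, no mixture $\sum_sq(s)\bar w(\cdot|x,s)$ is independent of $x$. By compactness there is $\delta>0$ such that, for every $q$, two inputs give probabilities of some output $y$ that differ by at least $\delta$.

Take $m=\kappa J^K$ with a large constant $\kappa\in\mathbb N$, and use the uniform distribution on the constant input words. Fix a strategy. Let $P_x$ be the output laws and $\bar P$ their average. Apply Lemma 2, with $q$ the expected type of the states of branch 1. We obtain $x$ and $y$ such that the means of $T_y$ under $P_x$ and $\bar P$ differ by at least $\delta/4$.

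The Cauchy–Schwarz inequality and the bound $\sum(\sqrt P-\sqrt{P'})^2\le D(P\|P')$ give
$$(\mathbb E_PT-\mathbb E_{P'}T)^2\le2(\mathbb E_PT^2+\mathbb E_{P'}T^2)\,D(P\|P').$$
Hence the mutual information $|\mathcal X|^{-1}\sum_xD(P_x\|\bar P)$ is at least $cm^{2-K}$. Lemma 1 yields $C_r(J)\ge cm^{1-K}$.

2) Suppose that $U$ symmetrizes $\mathfrak B_{m,J}$, where $m\ge J^2$. Let $u(\cdot|x)$ be the expected type of the states of branch 1 under $U(\cdot|x,\dots,x)$. Integrating $T_y$ against the symmetrization identity for two constant words gives
$$\Big|\sum_s\bar w(y|x,s)u(s|x')-\sum_s\bar w(y|x',s)u(s|x)\Big|\le cJ^K/m .$$
If every $\mathfrak B_{m,J}$ were symmetrizable, a limit point of these $u$ would symmetrize $\bar w$. This contradicts $C_d(0)>0$, so Lemma 1 applies. ∎

**Proof of Theorem 2.** Let $\mathcal S$ consist of the vectors in $\{\pm1\}^5$ whose entries have product $1$. On input $x\in\{\pm1\}$, branch $i$ outputs $x$ times the $i$-th entry of its state. For $J=0$, the product of the five outputs is $x$, so $C_d(0)=\log2$.

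Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs. Define a matrix with five rows by
$$z_{i,\tau}=\epsilon_\tau\quad(i=1,3,5),\qquad z_{i,\tau}=(-1)^\tau\epsilon_\tau\quad(i=2,4).$$
Column $\tau$ has product $\epsilon_\tau$. Two adjacent columns differ in exactly one of the rows $1,2$ and in exactly one of the rows $3,4$.

Put $\eta_0:=1$ and $\eta_\tau:=\epsilon_1\cdots\epsilon_\tau$. Whenever $\eta_\tau=-1$, exchange the entries at $\tau$ and $\tau+1$ in a row where they differ. Choose this row from $\{1,2\}$ for odd $\tau$ and from $\{3,4\}$ for even $\tau$. The exchanges within row $i$ are disjoint, so they form an involution $\pi_i$ with displacement at most $1$.

After the exchanges, column $\tau$ has product $\epsilon_\tau\eta_{\tau-1}\eta_\tau=1$. It is therefore a state, which we call $\sigma(\tau)$. With this $\sigma$ and these $\pi_i$, extended trivially to $\tau\le0$, branch $i$ outputs $x_\tau z_{i,\tau}$. The whole output is a function of the signs $x_\tau\epsilon_\tau$, whose law does not depend on the input. Hence $C_r(1)=0$. ∎

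We shall use a consequence of Smirnov's two-sample limit theorem [14]. Let a symbol occupy a uniformly random $k$-subset of $[m]$, and let $N_\tau$ count its occurrences in $[\tau]$. If $m\to\infty$ and $k/m$ tends to a limit in $(0,1)$, then
$$\limsup\ \Pr\Big(\max_\tau|N_\tau-\tau k/m|>\lambda\sqrt k\Big)\le2e^{-2\lambda^2}.\tag{4}$$
The vector of letter counts of a sequence is called its *composition*.

**Proof of Theorem 3.** *Lower bound.* Use i.i.d. inputs with a law $p$ that attains the max-min defining $C_\infty$. For a strategy on $\mathcal A_{m,J}$ with expected type $\bar Q$, independence of the inputs and convexity give
$$I(X^m;Y^m)\ge\sum_\tau I(X_\tau;Y_\tau)\ge mI(p;W_{\bar Q}).$$
By (1), every limit point of such $\bar Q$ as $m\to\infty$ lies in $\mathcal Q$. Lemma 1 and continuity give $C_r(J)\ge C_\infty$.

*Upper bound.* It suffices to consider large $J$. Choose $Q\in\mathcal Q$ and an output law $R$ with $D(W_Q(\cdot|x)\|R)\le C_\infty$ for all $x$. Let the support of $Q$ have $d+1$ points. If $d=0$, then $Q$ is a synchronous state and the bound is clear. Let $d\ge1$, let $r$ be a large integer, and put $m=r^2$.

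All vectors below are indexed by the support of $Q$. Choose integer vectors $z_b$ with sum $bm$ and $\|z_b-bmQ\|_\infty\le1$, where $z_0=0$. Let $U_0=0$. Let $U_1,U_2,\dots$ be independent and uniform on the integer vectors with sum zero and entries in $[-r,r]$. There are at least $cr^d$ such vectors. In its $b$-th block of length $m$, the jammer uses the composition
$$\nu_b:=z_b-z_{b-1}+U_b-U_{b-1}=mQ+O(r).$$

Let $\mathcal T_\nu$ be the set of sequences of composition $\nu$. Let $\mathcal T^*_\nu$ be the subset in which every letter $a$ occurs in every interval $I$ a number of times within $\lambda r$ of $|I|\nu(a)/m$. For a suitable constant $\lambda$ and all large $r$, (4) and Stirling's formula give
$$|\mathcal T_{\nu_b}^*|\ge\tfrac12|\mathcal T_{\nu_b}|,\qquad Q^{\otimes m}(\mathcal T_{\nu_b})\ge cr^{-d}.$$
Given the $U_b$, the jammer draws its blocks independently and uniformly from the sets $\mathcal T^*_{\nu_b}$. The resulting process $(A_\tau)$ has three properties.

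(i) *It is $cr$-admissible.* The compositions telescope, so each $a$ occurs $\tau Q(a)+O(r)$ times up to any time $\tau$. Let $q$ be the common marginal of $Q$, and let $q(s)>0$. On every branch, the $\ell$-th occurrence of $s$ then takes place at time $\ell/q(s)+O(r)$. Matching it to the $\ell$-th occurrence of $s$ on branch 1 defines the bijections $\pi_i$.

(ii) *For $n=bm$, the law of $A^n$ is at most $c^bQ^{\otimes n}$.* The sequence $A^n$ determines $U_1,\dots,U_b$. A block $a^m$ of composition $\nu$ therefore contributes a factor of at most
$$\frac{c}{r^d|\mathcal T_\nu|}=\frac{c\,Q^{\otimes m}(a^m)}{r^dQ^{\otimes m}(\mathcal T_\nu)}\le c\,Q^{\otimes m}(a^m).$$

(iii) *The law of each $A_\tau$ is $Q+O(1/m)$.* An interval and its complement have opposite count deviations, so $\mathcal T_\nu^*$ is invariant under cyclic shifts. Each letter of block $b$ thus has law $\mathbb E\nu_b/m=(z_b-z_{b-1})/m$.

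By (ii), data processing and (iii), every $x^n$ satisfies
$$D(P_{x^n}\|R^{\otimes n})=D\big(P_{x^n}\|W_Q^{\otimes n}(\cdot|x^n)\big)+\sum_\tau\mathbb E\log\frac{W_Q(Y_\tau|x_\tau)}{R(Y_\tau)}\le n\Big(C_\infty+\frac cm\Big).$$
By (i), we may take $r$ proportional to $J$. Lemma 1 completes the proof. ∎

### B. Proofs of the Results in Subsection IV-B

**Proof of Theorem 4, part 1.** The upper bound is Theorem 3. For the lower bound, use i.i.d. uniform inputs. Given a strategy on $\mathcal A_{m,J}$, let $P$ be the law of $(X^m,Y^m)$ and $P'$ the product of the laws of $X^m$ and $Y^m$. Under $P$ we also keep track of the states $A^m$.

We claim that there is $\kappa\in\mathbb N$ such that $\|P-P'\|_1\ge1/\kappa$ for all $J\ge1$, $m=\kappa J^2$ and all strategies. Pinsker's inequality and Lemma 1 then give $C_r(J)\ge1/(2\kappa^3J^2)$.

If the claim fails, there is a sequence of parameters and strategies with
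$$J/\sqrt m\to0,\qquad\|P-P'\|_1\to0.$$
We pass to subsequences freely. Let $\hat Q$ be the type of $A^m$, and let $\mathbb E\hat Q\to Q$. By (1), $Q\in\mathcal Q$. Comparing $P$ and $P'$ at a uniformly random slot shows that $Q$ is blinding. We show that $Q$ is doubly blinding, contrary to the hypothesis.

For a function $\xi(x,y)$, put $\xi_\tau:=\xi(X_\tau,Y_\tau)$ and
$$\hat\xi:=\frac1{|\mathcal X|}\sum_{x,y}\xi(x,y)w_{xy},\qquad V_\xi:=\frac1{\sqrt m}\sum_\tau\xi_\tau,\qquad M_\xi:=\frac1{\sqrt m}\sum_\tau\hat\xi(A_\tau).$$
Call $\xi$ *centered* if $\sum_x\xi(x,y)=0$ for all $y$. The functions $\hat\xi$ range over $\mathcal O$, and those with centered $\xi$ range over $\mathcal G$. Conditional independence of the slots gives two facts.

(a) Under $P$, given $A^m$, the variable $V_\xi-M_\xi$ has mean zero and a uniformly bounded fourth moment.

(b) Under $P'$, given $Y^m$, the same holds for $V_\xi$ if $\xi$ is centered.

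Moreover, functions of $(X^m,Y^m)$ have the same tightness properties and the same limit laws under $P$ and $P'$.

*Step 1: States outside $\mathcal S_0$ are rare.* Tucker's theorem [15] states that for each subspace $L\subset\mathbb R^{\mathcal S}$ there are nonnegative $u\in L$ and $v\in L^\perp$ with $u+v>0$ everywhere. For $L=\sum_i\mathcal G_i$, the vector $v$ is supported in $\mathcal S_0$. We obtain $\gamma_i\in\mathcal G_i$ such that $u=\sum_i\gamma_i$ is nonnegative, and positive outside $\mathcal S_0$.

Choose a centered $\zeta$ with $\hat\zeta(a)=\sum_i\gamma_i(a_i)$. By (1),
$$M_\zeta=m^{-1/2}\sum_\tau u(A_{1,\tau})+o(1).$$
By (b) and (a), the pair $(V_\zeta,V_\zeta-M_\zeta)$ is tight under $P$, and both components of any limit have mean zero. Every limit of $M_\zeta$ is therefore nonnegative with mean zero, so it vanishes. Hence the number of slots with $A_{1,\tau}\notin\mathcal S_0$ is $o(\sqrt m)$ in probability.

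*Step 2: A quadratic statistic.* Fix $\gamma\in\mathcal G$ and a check $g$. Choose a centered $\xi$ with $\hat\xi=\gamma$, and choose $\eta$ with $\hat\eta=g$. Write $\eta=\eta'+\eta''$, where $\eta'$ is centered and $\eta''$ depends only on $y$. By (1) and Step 1, $M_\eta\to0$ in probability.

Thus $V_\eta$ is tight by (a), and $V_\xi,V_{\eta'}$ are tight by (b). It follows that $V_{\eta''}$ and $M_\xi$ are tight. Define
$$T:=\frac1m\sum_{\tau\ne\tau'}\xi_\tau\eta_{\tau'}=V_\xi V_\eta-\frac1m\sum_\tau\xi_\tau\eta_\tau .$$
Let all these variables and $\hat Q$ converge jointly in law under $P$, and mark the limits by $\infty$. By (b), (a) and Fatou's lemma, $V_\xi^\infty$ and $V_\eta^\infty$ are square integrable. Hence $T^\infty$ is integrable. We compute its mean in two ways, using continuous, compactly supported cutoffs $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$.

Under $P'$ we have $\mathbb E[T|Y^m]=0$, because $\xi$ is centered. By (b), $T\chi(V_{\eta''})$ is bounded in $L^2$. Therefore $\mathbb E[T^\infty\chi(V^\infty_{\eta''})]=0$. Letting $\chi\uparrow1$ gives $\mathbb ET^\infty=0$.

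Under $P$ we have $\mathbb E[T|A^m]=M_\xi M_\eta-\hat Q(\gamma g)$. By (a), $T\chi(M_\xi)\chi(M_\eta)$ is bounded in $L^2$. Since $M_\eta^\infty=0$, we obtain
$$\mathbb E[T^\infty\chi(M_\xi^\infty)]=-\mathbb E[\hat Q^\infty(\gamma g)\chi(M_\xi^\infty)].$$
Letting $\chi\uparrow1$ gives $\mathbb ET^\infty=-Q(\gamma g)$.

Thus $Q(\gamma g)=0$, and $Q$ is doubly blinding. ∎

**Proof of Theorem 4, part 2.** Let $Q_0$ be doubly blinding. It is supported in $\mathcal S_0^K$, so we may restrict the jammer and assume $\mathcal S=\mathcal S_0$. If $|\mathcal S|=1$, the capacity is zero. Otherwise, choose $q$ with full support that blinds all branches. For small $\varepsilon>0$, put
$$Q:=(1-\varepsilon)Q_0+\varepsilon q^{\otimes K}.$$
Then $Q$ is blinding and has full support. Let $R:=W_Q(\cdot|x)$, and let $\Sigma_Q$ be the covariance form of $Q$. In this proof, $c$ and the constants in $O(\varepsilon)$ do not depend on $\varepsilon$. Limits in $m$ are taken with $\varepsilon$ fixed.

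We use the following standard inequality, in which $h$ is the binary entropy. If $P=(1-\beta)P_1+\beta P_2$, then for every law $P^*$,
$$(1-\beta)D(P_1\|P^*)\le D(P\|P^*)+h(\beta).\tag{5}$$

*Step 1: A balanced random composition.* Let $\mathcal N$ be the space of all functions $\sum_ig_i(a_i)$ for which $\sum_ig_i$ is constant on $\mathcal S$. Suppose that such a function lies in $\mathcal O$. Averaging all coordinates except the $i$-th with respect to $q$ shows that $g_i\in\mathcal O_i$. The function is then a check plus a constant. By (2), $\mathcal G$ is orthogonal to $\mathcal N\cap\mathcal O$ in $L^2(Q_0)$.

Let $\Pi:\mathcal O\to L^2(Q_0)$ be the projection onto the orthogonal complement of $\mathcal N\cap\mathcal O$. It vanishes on $\mathcal N\cap\mathcal O$, so it extends linearly to all functions on $\mathcal S^K$ with $\Pi\mathcal N=0$. Define
$$\Sigma(f,f'):=(1-\varepsilon)\langle\Pi f,\Pi f'\rangle_{L^2(Q_0)}.$$
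On $\mathcal O$ we have $\Sigma\le(1-\varepsilon)\Sigma_{Q_0}\le\Sigma_Q$. For $\gamma\in\mathcal G$ and $f\in\mathcal O$, we have $(\Sigma-\Sigma_Q)(\gamma,f)=-\varepsilon q^{\otimes K}(\gamma f)$. Fix $x_0\in\mathcal X$ and put $H(y,y'):=(\Sigma-\Sigma_Q)(w_{x_0y},w_{x_0y'})$. Then $H$ is negative semidefinite, and
$$(\Sigma-\Sigma_Q)(w_{xy},w_{x'y'})=H(y,y')+O(\varepsilon)\qquad\text{for all }x,x'.$$

Let $Z$ be a centered Gaussian signed measure on $\mathcal S^K$ with covariance form $\Sigma$. It annihilates $\mathcal N$, so it has total mass zero and equal marginals. Let $Z'$ be $Z$ conditioned on a ball of probability at least $1-\varepsilon^2$.

The jammer rounds $mQ+\sqrt mZ'$, with bounded error, to an integer vector $\nu$ with sum $m$ and equal marginals. This is possible because these constraints are rational and have the integer solution $m\delta_{(s,\dots,s)}$. For large $m$, all entries of $\nu$ are positive. The jammer then uses a uniformly random sequence of composition $\nu$. Let $P_{x^m}$ be the resulting output law.

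*Step 2: The information in one block.* We construct laws $R_m^*$ with
$$\limsup_{m\to\infty}\ \max_{x^m}D(P_{x^m}\|R^*_m)\le c\varepsilon^2\log(1/\varepsilon).$$
By compactness, it suffices to consider words $x^m$ whose types converge to some $p$, provided that $R_m^*$ does not depend on them.

Let $\Pr$ denote the auxiliary model with input $x^m$ and i.i.d. states of law $Q$. In this model the outputs have law $R^{\otimes m}$. Let $N$ be the composition of the states, and put
$$Z^m:=\frac{N-mQ}{\sqrt m},\qquad G^m_{xy}:=\frac1{\sqrt m}\sum_{\tau:\,x_\tau=x}\big(\mathbf 1[Y_\tau=y]-R(y)\big).$$
Given the outputs, the states are independent with laws $Q_{x_\tau Y_\tau}$, where $Q_{xy}:=Qw_{xy}/R(y)$. Thus $Z^m$ has conditional mean $BG^m:=\sum_{x,y}G^m_{xy}Q_{xy}$. Since all $w_{xy}$ are positive, all $Q_{xy}$ have full support. The conditional covariance $\Gamma_m$ of $Z^m$ is therefore uniformly nondegenerate on the vectors of sum zero. It tends in probability to a deterministic limit $\Gamma$.

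By the central limit theorem, $(Z^m,G^m)$ tends to a centered Gaussian pair $(Z^0,G)$. Its covariances give
$$Z^0\,|\,G\sim\mathsf N(BG,\Gamma),\qquad\mathbb E[G_{xy}|Z^0]=p(x)Z^0(w_{xy}).$$
Mix the conditional law of $G$ given $Z^0=z$ over $z\sim Z$ and over $z\sim Z'$. Call the results $\mu$ and $\mu'$. Then $\mu$ is centered Gaussian, with covariances
$$\operatorname{Cov}(G_{xy},G_{x'y'})+p(x)p(x')(\Sigma-\Sigma_Q)(w_{xy},w_{x'y'}).$$
Use the coordinates $G_{xy}/\sqrt{p(x)}$ with $p(x)>0$, on the subspace where $\sum_yG_{xy}=0$ for all $x$. The covariance of $\mu$ dominates the part due to the channel noise, namely the limit of $\mathbb E\operatorname{Cov}(G^m|\text{states})$. By positivity of the transition probabilities, this part is at least $c$ times the identity, uniformly in $p$ and $\varepsilon$.

The vector $\bar G:=\sum_xG_{x\cdot}$ has covariance $\Theta:=\operatorname{diag}(R)-RR^{\mathsf T}$. The case $p=\delta_{x_0}$ above shows that $\Theta+H$ is nondegenerate on the vectors of sum zero. Let $\Lambda^*$ be the density of $\mathsf N(0,\Theta+H)$ with respect to $\mathsf N(0,\Theta)$. It is bounded because $H\le0$, and its logarithm is quadratic.

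Let $\mu^*$ be the law of $G$ reweighted by $\Lambda^*(\bar G)$. Since $\mathbb E[G_{x\cdot}|\bar G]=p(x)\bar G$, this law is centered Gaussian with covariances
$$\operatorname{Cov}(G_{xy},G_{x'y'})+p(x)p(x')H(y,y').$$
In the normalized coordinates, the covariances of $\mu$ and $\mu^*$ differ by $O(\varepsilon)$, and they are bounded below for small $\varepsilon$. Hence $D(\mu\|\mu^*)\le c\varepsilon^2$. By (5),
$$D(\mu'\|\mu^*)\le c\varepsilon^2\log(1/\varepsilon).$$

Now let $R_m^*$ be proportional to $\Lambda^*(\bar G^m)R^{\otimes m}$, where $\bar G^m:=\sum_xG^m_{x\cdot}$. This law does not depend on $x^m$, and its normalizing constant tends to one. By Bayes' rule,
$$L_m(y^m):=\frac{P_{x^m}(y^m)}{R^{\otimes m}(y^m)}=\mathbb E_\nu\,\frac{\Pr(N=\nu\,|\,y^m)}{\Pr(N=\nu)}.\tag{6}$$
Put $d=|\mathcal S|^K-1$ and $z=(\nu-mQ)/\sqrt m$. Let $\varphi_\Gamma$ denote the centered Gaussian density with covariance $\Gamma$, in $d$ of the coordinates. The local limit theorem gives, uniformly in $y^m$ and $\nu$,
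$$m^{d/2}\Pr(N=\nu|y^m)=\varphi_{\Gamma_m}(z-BG^m)+o(1),\qquad m^{d/2}\Pr(N=\nu)=\varphi_{\Sigma_Q}(z)+o(1).$$
The uniformity follows by Fourier inversion. The summands come from finitely many laws of full support, so the characteristic functions are bounded by $e^{-\alpha m|t|^2}$ on $[-\pi,\pi]^d$, for some $\alpha=\alpha(\varepsilon)>0$.

Since $z$ is bounded, $L_m$ is bounded uniformly in $m$. Moreover, $L_m-\Lambda(G^m)\to0$ in probability, where
$$\Lambda(G):=\mathbb E_{Z'}\big[\varphi_\Gamma(Z'-BG)/\varphi_{\Sigma_Q}(Z')\big].$$
By Bayes' rule for the Gaussian pair, $\Lambda$ is the density of $\mu'$ with respect to the law of $G$. The fourth moments of $\bar G^m$ are bounded, so uniform integrability gives
$$D(P_{x^m}\|R_m^*)=\mathbb E\Big[L_m\log\frac{L_m}{\Lambda^*(\bar G^m)}\Big]+o(1)\ \longrightarrow\ D(\mu'\|\mu^*).$$
This proves the claim of Step 2.

*Step 3: The displacement.* Each state $s$ occurs the same number $k_s\ge c\varepsilon m$ of times on all branches. Put $\lambda^2=\log(1/\varepsilon)$. Consider the event that, on all branches and for all $s$ and $\tau$, the count of $s$ up to time $\tau$ is within $\lambda\sqrt{k_s}$ of $\tau k_s/m$. By (4), it fails with probability at most $c\varepsilon^2$ for large $m$. Condition the strategy on this event. By (5), the bound of Step 2 persists with a larger $c$.

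On this event, the $\ell$-th occurrences of $s$ on two branches are at most $2\lambda m/\sqrt{k_s}\le c\lambda\sqrt{m/\varepsilon}$ slots apart. Independent blocks of this kind therefore form a $J$-admissible sequence if $m=\lfloor c\varepsilon J^2/\lambda^2\rfloor$ with a small $c$. Lemma 1, with products of $R^*_m$ as reference laws, gives
$$\limsup_{J\to\infty}J^2C_r(J)\le c\,\varepsilon\log^2(1/\varepsilon).$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Corollary 1.** Suppose that, after renumbering the branches, there is an injective $t\in\mathcal G_1$ that lies in $\mathcal O_j$ for every state-dependent branch $j$. Let $Q$ be doubly blinding, and take $\gamma(a)=t(a_1)$ and $g(a)=t(a_1)-t(a_j)$. Equality of the marginals gives
$$Q(g^2)=2Q(\gamma g)=0.$$
Thus $a_j=a_1$ almost surely for all these branches. Then $W_Q$ is a mixture of synchronous channels that does not depend on $x$, which contradicts $C_r(0)>0$. By Theorem 4, it remains to find $t$.

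In case 1, a state-dependent branch has $\mathcal O_j=\mathbb R^2$. Since $C_r(0)>0$, some $\mathcal G_i$ contains a function $t\ne0$. A distribution that blinds all branches annihilates $t$. Hence $t$ is nonconstant, and therefore injective.

In case 2, the hypothesis says that $\mathcal G_1$ separates the points of $\mathcal S$. A generic element of $\mathcal G_1$ is then injective, and it lies in every $\mathcal O_j$. ∎

**Proof of Corollary 2.** Write $t_i=(t_{i,1},t_{i,2})$. Branch $i$ is blinded only by the distribution with $q(2)/q(1)=\rho_i$. Thus $C_\infty>0$ exactly in case 1.

In case 1, the $t_i$ span $\mathbb R^2$, so $\sum_i\alpha_it_i=(1,1)$ for some real $\alpha_i$. On the constant input word $x$, the statistic $m^{-1}\sum_{i,\tau}\alpha_iY_{i,\tau}$ has mean $x+O(J/m)$, by (1). Hence $\mathfrak B_{m,J}$ is non-symmetrizable for large $m$. Lemma 1 and Theorem 3 apply.

In the other cases, every $t_i$ is a nonzero multiple of $t_1$, so the array is matched. In case 2, the vector $t_1$ and its entrywise cube are linearly independent. A linear combination of $Y_1$ and $Y_1Y_2Y_3$ therefore has mean $x$ in both synchronous states, and so $C_d(0)>0$. Theorem 1 and Corollary 1 apply.

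In case 3, we have $K=2$ or $\rho=1$. The input enters $\bar w(y|x,s)=2^{-K}\prod_i(1+xy_it_{i,s})$ only through terms containing an odd power $t_{1,s}^k$ with $k\le K$. All these powers have mean zero under the blinding $q$. Hence $C_r(0)=0$. ∎

## VI. Discussion and Conclusion

For matched arrays, and for the two-state AVBSCs super-activated in [5], exact simultaneity is not needed. The achievability proofs use only the conservation law (1), so they apply to any constraint that implies it on every interval.

Simultaneity does affect the rate. If one state distribution blinds all branches, the capacity is $O(J^{-2})$. For channels with positive transition probabilities, the CR-assisted capacity attains this order exactly when no doubly blinding distribution exists. If no single distribution blinds all branches, it stays above $C_\infty>0$ for every $J$. Theorem 2 shows that a large synchronous capacity by itself gives no protection.

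Three questions remain open. We have not characterized the unmatched arrays whose capacities stay positive for all $J$. We do not know the true decay in Example 1, which lies between $J^{-12}$ and $o(J^{-2})$. Finally, the proof of the second part of Theorem 4 uses positivity of the transition probabilities, and we do not know whether this assumption can be removed.
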